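\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Roman{assumption}}
\newtheorem{applemma}{Lemma}
\renewcommand{\theapplemma}{A.\arabic{applemma}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\ip{\langle}{\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
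\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\relint}{relint}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\fbe}{\varphi_\gamma}
\newcommand{\Rnat}{\operatorname{R}^{\rm nat}_\gamma}
\newcommand{\Rnor}{\operatorname{R}^{\rm nor}_\gamma}
\newcommand{\Jnat}{J^{\rm nat}}
\newcommand{\Jnor}{J^{\rm nor}}
\newcommand{\panoc}{\textsc{panoc}}
\newcommand{\lite}{\textsc{panoc}-lite}
\newcommand{\zerofpr}{\textsc{ZeroFPR}}

\title{BFGS without a symmetric Jacobian:\\ Superlinear convergence of PANOC-type methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PANOC, ZeroFPR and PANOC-lite accelerate the proximal-gradient method with directions that in practice come from the BFGS formula.
The classical theory of this formula needs a symmetric Jacobian, which the residuals of these methods do not have.
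We prove that ZeroFPR with the unmodified BFGS update nevertheless converges superlinearly, from any initial point and positive definite matrix, on nondegenerate convex problems with a polyhedral nonsmooth term.
The other two methods can fail to do so on a quadratic program with a single bound.
One criterion explains both facts, and it is exact for locally quadratic problems and small stepsizes: the Jacobian must be symmetric on the subspace that contains the residuals of the method.
We then change the secant pair of PANOC-lite so that symmetry always holds.
The resulting method evaluates one gradient per iteration, allows both terms to be nonconvex, and converges superlinearly without a Dennis--Mor\'e assumption.
Its local rate is that of Rodomanov and Nesterov for smooth BFGS, with the dimension of the active manifold in place of the number of variables.
\end{abstract}

\section{Introduction}

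\subsection{Problem statement and motivation}

This paper concerns quasi-Newton methods for the problem
\begin{equation}\tag{P}\label{eq:P}
\minimize_{x\in\R^n}\quad\varphi(x)\coloneqq f(x)+g(x)
\end{equation}
under the following standing requirements.

\begin{assumption}\label{ass:basic}
In problem \eqref{eq:P}:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $f:\R^n\to\R$ has an $L_f$-Lipschitz gradient;
\item $g:\R^n\to\R\cup\{+\infty\}$ is proper and lsc, possibly nonconvex;
\item $\varphi$ attains its infimum.
\end{enumerate}
\end{assumption}

The methods \zerofpr{} \cite{zerofpr} and \panoc{} \cite{panoc} solve \eqref{eq:P} by applying a quasi-Newton scheme to the fixed-point equation of the proximal-gradient map
\[
T_\gamma(x)\coloneqq\prox_{\gamma g}(x-\gamma\nabla f(x)).
\]
They use only function values, $\nabla f$ and the unscaled proximal map of $g$.
For convex $g$, Bodard, Pas, Themelis and Patrinos \cite{lite} recently added a third method, \lite{}, whose linesearch needs no gradients.

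All three converge superlinearly \emph{if} their directions satisfy the Dennis--Mor\'e condition \cite{dm}.
This has been verified for a Broyden update \cite[\S5]{zerofpr}, but the experiments and software of \cite{panoc,alpaqa,lite} use the BFGS formula, in limited-memory form.
Even with full memory, the classical analysis of BFGS \cite{bdm,bn} requires a symmetric Jacobian at the solution, and here the Jacobian is not symmetric.
The gap is pointed out in \cite[\S5]{zerofpr} and \cite{nama}, which both report that BFGS works very well regardless, while \cite[\S III-C]{panoc} counts BFGS among the schemes that satisfy the condition.

Known ways around the difficulty use a stronger oracle.
BFGS can be run on the forward-backward envelope, using Hessian-vector products \cite{minfbe}, or on the difference-of-convex (DC) envelope, using the proximal map of $-f$ \cite{dce}.
It can also approximate $\nabla^2f$ alone, in combination with scaled proximal maps \cite{lss} or generalized Jacobians of $\prox_{\gamma g}$ \cite{om}.
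In a related direction, \cite{an} gives a local superlinear theorem for BFGS corrections of DC iterations.

Two questions remain.
When are BFGS directions superlinear in the three methods as they stand?
And can they be made superlinear on every nondegenerate problem, with the same oracle?

\subsection{Contributions}

We answer both questions for the full-memory update.
\begin{enumerate}[label=(\roman*)]
\item
\emph{Symmetry of the Jacobian is not necessary.}
On nondegenerate convex problems with polyhedral $g$, such as box-constrained or $\ell_1$-regularized ones, \zerofpr{} with BFGS directions converges Q-superlinearly from any initialization and with any admissible stepsize (Theorem~\ref{thm:zerofpr}, Corollary~\ref{cor:polyhedral}).
\item
\emph{Symmetry on a subspace is necessary.}
Each method has a subspace that eventually contains the residuals from which its directions are computed.
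For locally quadratic problems and small stepsizes, all convergent runs are superlinear if and only if the Jacobian is symmetric on that subspace (Theorem~\ref{thm:criterion}).
In particular, \panoc{} and \lite{} can converge only linearly on a strongly convex quadratic program with one bound.
\item
\emph{Symmetry can be restored at no cost.}
A different secant pair makes \lite{} Q-superlinear at every nondegenerate local minimizer, for nonconvex $f$ and $g$, with one gradient per iteration instead of two (Theorem~\ref{thm:superlinear}).
Locally, $k$ iterations reduce the error by a factor $\bigl(110(m+1)\ln(e\kappa)/k\bigr)^{k/2}$, where $m$ is the dimension of the active manifold and $\kappa$ is a condition number (Theorem~\ref{thm:rate}).
Up to constants, this is the bound of Rodomanov and Nesterov \cite{rn} for smooth unconstrained problems, with $m$ in place of $n$.
We know of no earlier bound of this kind for the plain proximal-gradient oracle.
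\end{enumerate}

\subsection{Notation}

The relations $\succ$ and $\succeq$ are used only between symmetric matrices.
We write $\norm{x}_W^2\coloneqq\ip{x,Wx}$ for $W\succeq0$, $\norm{\cdot}_F$ for the Frobenius norm, and $\oplus$ for block-diagonal sums.
Throughout,
\[
0<\gamma<1/L_f,\qquad 0<\sigma<\bar\sigma\coloneqq\gamma\tfrac{1-\gamma L_f}{2},\qquad 0<\beta<1 .
\]
The set $\argmin_u\{g(u)+\frac1{2\gamma}\norm{u-x}^2\}$ is then nonempty, and $\prox_{\gamma g}(x)$ denotes a fixed selection from it.
\emph{Superlinear} means Q-superlinear.
Sequences that reach their limit in finitely many steps count as superlinear and are disregarded in the proofs.

\section{BFGS on a nonsymmetric residual}

\subsection{Background and preliminaries}\label{sec:background}

The natural and normal residuals of \eqref{eq:P} are
\[
\Rnat(x)\coloneqq\gamma^{-1}(x-T_\gamma(x)),\qquad
\Rnor(z)\coloneqq\nabla f(\prox_{\gamma g}(z))+\gamma^{-1}(z-\prox_{\gamma g}(z)).
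\]
The forward-backward envelope
\begin{equation}\label{eq:fbe}
\fbe(x)\coloneqq f(x)+g(T_\gamma(x))-\gamma\ip{\nabla f(x),\Rnat(x)}+\tfrac\gamma2\norm{\Rnat(x)}^2
\end{equation}
is continuous and satisfies \cite[Prop.~III.1]{panoc}
\begin{equation}\label{eq:sandwich}
\varphi(T_\gamma(x))+\bar\sigma\norm{\Rnat(x)}^2\le\fbe(x)\le\varphi(x).
\end{equation}
The merit function of \cite{lite} is $\psi_\gamma\coloneqq\varphi\circ\prox_{\gamma g}$.

Given $H_0\succ0$ and secant pairs $(s_k,y_k)$, the BFGS matrices are
\begin{equation}\label{eq:bfgs}
H_{k+1}=\Bigl(I-\frac{s_ky_k^\top}{\ip{s_k,y_k}}\Bigr)H_k\Bigl(I-\frac{y_ks_k^\top}{\ip{s_k,y_k}}\Bigr)+\frac{s_ks_k^\top}{\ip{s_k,y_k}}
\end{equation}
if $\ip{s_k,y_k}>0$.
Otherwise the update is \emph{skipped}, and $H_{k+1}=H_k$.
All $H_k$ are positive definite.
For $A\succ0$, the formula is invariant under
\begin{equation}\label{eq:scaling}
(s,y,H)\mapsto(A^{1/2}s,\ A^{-1/2}y,\ A^{1/2}HA^{1/2}).
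\end{equation}
The three methods use these matrices as follows.
\begin{itemize}
\item
\panoc{} takes $d^k=-H_k\Rnat(x^k)$ and $x^{k+1}=(1-\tau_k)T_\gamma(x^k)+\tau_k(x^k+d^k)$, with
\[s_k=x^{k+1}-x^k,\qquad y_k=\Rnat(x^{k+1})-\Rnat(x^k).\]
\item
\zerofpr{} takes $u^k=T_\gamma(x^k)$, $d^k=-H_k\Rnat(u^k)$ and $x^{k+1}=u^k+\tau_kd^k$, with
\[s_k=x^{k+1}-u^k,\qquad y_k=\Rnat(x^{k+1})-\Rnat(u^k).\]
\item
\lite{}, for convex $g$, takes $\hat x^k=\prox_{\gamma g}(x^k)$, $\bar x^k=\hat x^k-\gamma\nabla f(\hat x^k)$, $d^k=-H_k\Rnor(\bar x^k)$ and $x^{k+1}=\bar x^k+\tau_kd^k$, with
\[s_k=\bar x^{k+1}-\bar x^k,\qquad y_k=\Rnor(\bar x^{k+1})-\Rnor(\bar x^k).\]
\end{itemize}
In the first two, $\tau_k$ is the largest element of $\{\beta^i\mid i\in\N\}$ for which
\begin{equation}\label{eq:ls}
\fbe(x^{k+1})\le\fbe(x^k)-\sigma\norm{\Rnat(x^k)}^2 .
\end{equation}
In the third, the test is $\psi_\gamma(x^{k+1})\le\psi_\gamma(x^k)-\sigma\norm{\Rnat(\hat x^k)}^2$.

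For the local analysis we use the regularity condition of the classical theory \cite{bdm}.
A map $\Phi$ is \emph{$\vartheta$-differentiable} at $u^\star$, with Jacobian $J$, if for $u,v$ near $u^\star$
\[
\norm{\Phi(u)-\Phi(v)-J(u-v)}=O\bigl(\max\{\norm{u-u^\star},\norm{v-u^\star}\}^\vartheta\bigr)\norm{u-v}.
\]

\begin{assumption}\label{ass:local}
For a point $x^\star=T_\gamma(x^\star)$, with $\bar x^\star\coloneqq x^\star-\gamma\nabla f(x^\star)$ and $\varphi_\star\coloneqq\varphi(x^\star)$:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $x^\star$ is a strong local minimizer, that is, $\varphi(x)\ge\varphi_\star+c\norm{x-x^\star}^2$ near $x^\star$ for some $c>0$;
\item the proximal map is single-valued around $\bar x^\star$, and for some $\vartheta\in(0,1]$ the maps $\nabla f$ and $\prox_{\gamma g}$ are $\vartheta$-differentiable at $x^\star$ and $\bar x^\star$, with Jacobians $F$ and $P$, respectively;
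\item $\prox_{\gamma g}$ maps a neighborhood of $\bar x^\star$ into a $\mathcal C^2$ manifold $\mathcal M$ whose tangent space at $x^\star$ is $\cT\coloneqq\range P$.
\end{enumerate}
\end{assumption}

Items (ii) and (iii) hold if $\nabla^2f$ is Lipschitz near $x^\star$, $g$ is convex and $\mathcal C^3$-partly smooth, and strict complementarity $-\nabla f(x^\star)\in\relint\partial g(x^\star)$ holds \cite[Thm.~28]{dhm}.
Writing $\mathcal M$ as a graph over $\cT$, we see from (iii) that
\begin{equation}\label{eq:manifold}
\dist(u-v,\cT)=O\bigl(\max\{\norm{u-x^\star},\norm{v-x^\star}\}\bigr)\norm{u-v}\qquad\text{for }u,v\in\mathcal M\text{ near }x^\star.
\end{equation}

The rest of this subsection uses only (i) and (ii).
Around $\bar x^\star$ the proximal map is the gradient of a convex function, so $P\succeq0$.
Define the symmetric matrices
\[
Q\coloneqq I-\gamma F\succ0,\qquad A\coloneqq\gamma^{-1}(Q^{-1}-P).
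\]
By the chain rule, $\Rnat$ and $\Rnor$ are $\vartheta$-differentiable at $x^\star$ and $\bar x^\star$, with Jacobians
\begin{equation}\label{eq:jac}
\Jnat=\gamma^{-1}(I-PQ)=AQ,\qquad\Jnor=\gamma^{-1}(I-QP)=QA.
\end{equation}
By \cite[Eq.~(8) and Thm.~III.2]{panoc}, the Hessian of $\fbe$ at $x^\star$ is $Q\Jnat$, and it is positive definite.
Hence $A\succ0$, both Jacobians are diagonalizable with positive eigenvalues, and
\begin{align}
\fbe(x^\star+v)&=\varphi_\star+\tfrac12\norm{Qv}_A^2+o(\norm v^2),\label{eq:fbe-exp}\\
\psi_\gamma(\bar x^\star+w)&\le\varphi_\star+\tfrac12\norm w_A^2-\bar\sigma\norm{Aw}^2+o(\norm w^2).\label{eq:psi-exp}
\end{align}
To obtain \eqref{eq:psi-exp}, apply \eqref{eq:sandwich} at the unique $x$ with $x-\gamma\nabla f(x)=\bar x^\star+w$, which satisfies $Q(x-x^\star)=w+o(\norm w)$.

We index blocks relative to $\R^n=\cT\oplus\cT^\perp$ by $1$ and $2$.
Then $P=P_1\oplus0$ with $P_1\succ0$, and
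\begin{equation}\label{eq:blocks}
\Jnat=\begin{pmatrix}P_1K&P_1F_{12}\\0&\gamma^{-1}I\end{pmatrix},
\qquad K\coloneqq G+F_{11},\qquad G\coloneqq\gamma^{-1}(P_1^{-1}-I).
\end{equation}
Since $P_1K$ has positive eigenvalues, $K\succ0$.

\begin{lemma}[Linear convergence and acceptance]\label{lem:basic}
Suppose that Assumptions~\ref{ass:basic} and \ref{ass:local}\textup{(i)--(ii)} hold, and let $x^k\to x^\star$.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item If \eqref{eq:ls} holds for all $k$, there is $\rho<1$ with $\norm{Q(x^{k+1}-x^\star)}_A\le\rho\norm{Q(x^k-x^\star)}_A$ for large $k$.
\item There is $c>0$ with $\fbe(x^k)-\sigma\norm{\Rnat(x^k)}^2\ge\varphi_\star+c\norm{x^k-x^\star}^2$ for large $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Delta_k\coloneqq\fbe(x^k)-\varphi_\star$.
Since $\Jnat$ is invertible, \eqref{eq:fbe-exp} gives $\norm{\Rnat(x^k)}^2\ge c'\Delta_k$ for some $c'>0$ and large $k$.
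Thus $\Delta_{k+1}\le(1-\sigma c')\Delta_k$, and (i) follows from \eqref{eq:fbe-exp}.
Eventually $\varphi(T_\gamma(x^k))\ge\varphi_\star$, so \eqref{eq:sandwich} gives $\bar\sigma\norm{\Rnat(x^k)}^2\le\Delta_k$.
The left-hand side in (ii) is therefore at least $\varphi_\star+(1-\sigma/\bar\sigma)\Delta_k$.
\end{proof}

By (ii), \eqref{eq:fbe-exp} and \eqref{eq:psi-exp}, every linesearch in this paper eventually accepts a trial point whose error is of smaller order than the current one.

\subsection{Two properties of the BFGS update}

The first lemma contains the mechanism behind contribution (i).
Its proof uses the trace-determinant potential of Byrd and Nocedal \cite{bn}.
An asymmetric Jacobian raises this potential by an amount that is not summable a priori.
But if the residual stays in $\cT$, then a step that leaves $\cT$ makes an angle with the residual, and this angle lowers the potential by more.

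\begin{lemma}[Dennis--Mor\'e condition without symmetry]\label{lem:nonsym}
Let $\cT$ be a subspace of $\R^n$ and, relative to $\cT\oplus\cT^\perp$, let
\[
J=\begin{pmatrix}S&C\\0&D\end{pmatrix}\qquad\text{with}\qquad S\succ0,\quad D+D^\top\succ C^\top S^{-1}C.
\]
Let $H_k$ be BFGS matrices and $p_k\coloneqq H_k^{-1}s_k$.
Suppose that, for large $k$, $s_k\ne0$ and
\[
\norm{y_k-Js_k}\le\eps_k\norm{s_k},\qquad\dist(p_k,\cT)\le\eps_k\norm{p_k},\qquad\text{where }\textstyle\sum_k\eps_k<\infty .
\]
Then $H_k$ and $H_k^{-1}$ are bounded, and $\norm{p_k-Js_k}=o(\norm{s_k})$.
\end{lemma}
\begin{proof}
For $\eta>0$ let $W\coloneqq S^{-1}\oplus\eta I$ and $\Sigma\coloneqq S\oplus\eta I$.
For $s=(a,b)\in\cT\oplus\cT^\perp$, all terms involving $a$ cancel in
\begin{equation}\label{eq:key}
\norm{Js}_W^2+\norm s_\Sigma^2-2\ip{s,Js}
=\ip[\big]{b,\bigl(C^\top S^{-1}C-D-D^\top+\eta(I+D^\top D)\bigr)b}\le-c\norm b^2,
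\end{equation}
where we fix $\eta$ so small that the inequality holds with some $c>0$.
In particular $\ip{s,Js}\ge\frac12\norm s_\Sigma^2$.
For large $k$, the ratio $\ip{s_k,y_k}/\norm{s_k}^2$ therefore lies between two positive constants, and no update is skipped.

Fix such a $k$ and drop the index.
In terms of $B=H^{-1}$, formula \eqref{eq:bfgs} reads
\[
B_+=B-\frac{pp^\top}{\ip{s,p}}+\frac{yy^\top}{\ip{s,y}},\qquad\det B_+=\frac{\ip{s,y}}{\ip{s,p}}\det B .
\]
Let $\Psi_W(B)\coloneqq\tr(WB)-\ln\det B$ and
\[
t\coloneqq\frac{\norm p_W^2}{\ip{s,p}},\qquad
q\coloneqq\frac{\ip{s,p}}{\norm s_\Sigma\norm p_{\Sigma^{-1}}}\in(0,1],\qquad
\chi\coloneqq\frac{\norm p_{\Sigma^{-1}}^2}{\norm p_W^2}.
\]
Since $\ip{s,p}=tq^2\chi\norm s_\Sigma^2$, we have
\[
\Psi_W(B_+)-\Psi_W(B)=\Bigl[\frac{\norm y_W^2}{\ip{s,y}}-1+\ln\frac{\norm s_\Sigma^2}{\ip{s,y}}\Bigr]-(t-1-\ln t)+\ln q^2+\ln\chi .
\]
The matrices $W$ and $\Sigma^{-1}$ agree on $\cT$, so $\ln\chi=O(\eps_k)$.
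By $\ln x\le x-1$ and \eqref{eq:key}, the bracket is at most
\[
\frac{\norm y_W^2+\norm s_\Sigma^2-2\ip{s,y}}{\ip{s,y}}\le-c'\frac{\norm b^2}{\norm s^2}+O(\eps_k)
\]
for some $c'>0$.
None of these constants depends on $B$.
Thus
\[
\Psi_W(B_{k+1})\le\Psi_W(B_k)-c'\frac{\norm{b_k}^2}{\norm{s_k}^2}-(t_k-1-\ln t_k)-\ln q_k^{-2}+O(\eps_k).
\]
The three subtracted terms are nonnegative, and $\Psi_W$ has compact sublevel sets in the positive definite cone.
Hence $B_k$ and $B_k^{-1}$ are bounded and the three terms are summable, so that $b_k=o(\norm{s_k})$, $t_k\to1$ and $q_k\to1$.
It follows that $\lambda_k\coloneqq\norm{p_k}_{\Sigma^{-1}}/\norm{s_k}_\Sigma=t_kq_k\chi_k\to1$ and
\[
\norm{p_k-\Sigma s_k}_{\Sigma^{-1}}^2=(\lambda_k^2-2q_k\lambda_k+1)\norm{s_k}_\Sigma^2=o(\norm{s_k}^2).
\]
Finally, $\Sigma$ and $J$ agree on $\cT$, so $(\Sigma-J)s_k=O(\norm{b_k})=o(\norm{s_k})$.
\end{proof}

In \lite{} the vector $s_k$ is not a multiple of the direction $d^k$, so accuracy of $H_k$ along $s_k$ does not immediately say anything about $d^k$.
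The second lemma bridges this gap.
It starts from the bounded deterioration argument of \cite{bdm,dm}.

\begin{lemma}[Pairs from a linearly convergent sequence]\label{lem:sym}
Let $S\succ0$, and let $w^k\ne0$ tend to zero Q-linearly in some norm.
Let $H_k$ be BFGS matrices whose pairs satisfy, for large $k$, $s_k=w^{k+1}-w^k$ and $\norm{y_k-Ss_k}\le\eps_k\norm{s_k}$, where $\sum_k\eps_k<\infty$.
Then $H_k$ is bounded and $\norm{w^k-H_kSw^k}=o(\norm{w^k})$.
\end{lemma}
\begin{proof}
By \eqref{eq:scaling} we may take $S=I$.
Let $E_k\coloneqq I-H_k$, and let $\Pi_k$ be the orthogonal projector onto $s_k^\perp$.
For large $k$ no update is skipped, and \eqref{eq:bfgs} gives
\[
E_{k+1}=\Pi_kE_k\Pi_k+O(\eps_k)(1+\norm{E_k}_F).
\]
The map $X\mapsto\Pi_kX\Pi_k$ is an orthogonal projection for the Frobenius inner product.
Hence $E_k$ is bounded, and
$\norm{E_k-\Pi_kE_k\Pi_k}_F^2=\norm{E_k}_F^2-\norm{E_{k+1}}_F^2+O(\eps_k)$
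is summable.
So $E_k-E_{k+1}\to0$.
Since also $E_{k+1}s_k=O(\eps_k)\norm{s_k}$,
\[
E_kw^k-E_{k+1}w^{k+1}=(E_k-E_{k+1})w^k-E_{k+1}s_k=o(\norm{w^k}).
\]
Sum this from $k$ to $\infty$, using $E_jw^j\to0$ and $\sum_{j\ge k}\norm{w^j}=O(\norm{w^k})$.
\end{proof}

\subsection{Superlinear convergence of ZeroFPR}

\begin{theorem}[BFGS directions in \zerofpr{}]\label{thm:zerofpr}
Suppose that Assumptions~\ref{ass:basic} and \ref{ass:local} hold, that $P_1$ commutes with $F_{11}$, and that
\begin{equation}\label{eq:coupling}
\gamma F_{21}P_1K^{-1}F_{12}\prec2I .
\end{equation}
If the iterates of \zerofpr{} with BFGS directions converge to $x^\star$, then $H_k$ and $H_k^{-1}$ are bounded, $\tau_k=1$ for large $k$, and the convergence is superlinear.
When $f$ and $g$ are convex, \eqref{eq:coupling} is automatic and $x^k\to x^\star$ for every $x^0$ and $H_0\succ0$.
\end{theorem}
\begin{proof}
The commutation hypothesis gives $P_1K\succ0$.
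By \eqref{eq:blocks} and \eqref{eq:coupling}, $J=\Jnat$ has the form required in Lemma~\ref{lem:nonsym}.
Let $e_k\coloneqq\norm{x^k-x^\star}$ and $r^k\coloneqq\Rnat(u^k)$.
By Lemma~\ref{lem:basic}(i), $\sum_ke_k^\vartheta<\infty$, and the points $u^k$, $T_\gamma(u^k)$, $x^{k+1}$ are within $O(e_k)$ of $x^\star$.
If $u^k=x^\star$ the run terminates, so for large $k$ we may assume $r^k\ne0$, and hence $s_k=\tau_kd^k\ne0$.

By $\vartheta$-differentiability, $\norm{y_k-Js_k}=O(e_k^\vartheta)\norm{s_k}$.
The vector $p_k=-\tau_kr^k$ is a multiple of $u^k-T_\gamma(u^k)$, which is a difference of two points of $\mathcal M$.
So $\dist(p_k,\cT)=O(e_k)\norm{p_k}$ by \eqref{eq:manifold}.
Lemma~\ref{lem:nonsym} now yields the boundedness claim and
\[
\norm{r^k+Jd^k}=o(\norm{d^k}).
\]
As $J$ is invertible, $d^k=O(\norm{r^k})=O(e_k)$.
As $r^k=J(u^k-x^\star)+o(e_k)$, it follows that $u^k+d^k-x^\star=o(e_k)$.
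By Lemma~\ref{lem:basic}(ii) and \eqref{eq:fbe-exp}, the unit step is eventually accepted, and $e_{k+1}=o(e_k)$.

Now let $f$ and $g$ be convex.
Then $P_1\preceq I$, so $G\succeq0$ and $F+(G\oplus0)\succeq0$.
Taking a Schur complement,
\[
F_{21}P_1K^{-1}F_{12}\preceq F_{21}K^{-1}F_{12}\preceq F_{22}\preceq L_fI,
\]
which implies \eqref{eq:coupling}.
Moreover, $\varphi$ is level bounded and $x^\star$ is the only zero of the continuous map $\Rnat$.
By \eqref{eq:sandwich} and \eqref{eq:ls}, $T_\gamma(x^k)$ is bounded and $\Rnat(x^k)\to0$.
Hence $x^k\to x^\star$.
\end{proof}

The matrix $P$ is explicit in the following case.
Let $g=g_0+g_1$, where $g_0$ is convex quadratic and $g_1$ is convex polyhedral, and assume strict complementarity.
Let $\cT$ be the orthogonal complement of the subspace parallel to $\partial g_1(x^\star)$.
Then $\partial g_1(x^\star+v)=\partial g_1(x^\star)$ for small $v\in\cT$, and the optimality condition of the proximal problem shows that, for small $w$,
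\begin{equation}\label{eq:affine}
\prox_{\gamma g}(\bar x^\star+w)=x^\star+Pw,\qquad P=(I+\gamma G)^{-1}\oplus0,\qquad G=(\nabla^2g_0)_{11}.
\end{equation}
When $g_0=0$ we have $P_1=I$, and Theorem~\ref{thm:zerofpr} gives the following.

\begin{corollary}[Polyhedral nonsmooth terms]\label{cor:polyhedral}
Let Assumption~\ref{ass:basic} hold with $f$ convex and $g$ convex polyhedral.
Let $x^\star$ be a strong minimizer with $-\nabla f(x^\star)\in\relint\partial g(x^\star)$, near which $\nabla^2f$ is Lipschitz.
Then \zerofpr{} with BFGS directions converges superlinearly to $x^\star$, for every $x^0\in\R^n$, $H_0\succ0$ and $\gamma\in(0,1/L_f)$.
\end{corollary}

\begin{remark}[Nonconvex smooth terms]
Condition \eqref{eq:coupling} cannot be dropped for nonconvex $f$.
Take $f(x)=\frac12x_1^2+cx_1x_2+x_2$, let $g$ be the indicator of $0\le x_2\le1$, and let $x^\star=0$.
Then $\Jnat=\bigl(\begin{smallmatrix}1&c\\0&1/\gamma\end{smallmatrix}\bigr)$.
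For large $c$ we can choose $\gamma<1/L_f$ with $\gamma c^2>4$, and then a small $H_0\succ0$ whose first column $h$ has $\ip{h,\Jnat h}<0$.
Near $x^\star$ every $s_k$ is a multiple of $h$, so all updates are skipped.
The iterates converge linearly, with ratio close to $1-\gamma$.
\end{remark}

\subsection{An exact criterion}

Call \eqref{eq:P} \emph{locally quadratic} if $f$ is convex quadratic, $g=g_0+g_1$ is as in \eqref{eq:affine}, and there is a strong minimizer $x^\star$ with strict complementarity.
Then $G$ and $K$ do not depend on $\gamma$, both residuals are locally affine, and for small $w$
\begin{equation}\label{eq:quadratic}
\fbe(x^\star+w)=\varphi_\star+\tfrac12\ip{w,Q\Jnat w},\qquad
\psi_\gamma(\bar x^\star+w)=\varphi_\star+\tfrac12\norm{Pw}_K^2 .
\end{equation}
The table below assigns to each method the Jacobian $J$ of its residual and a $J$-invariant subspace $V$.
Invariance follows from \eqref{eq:blocks} and $\Jnor Q=Q\Jnat$.
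The last two columns follow from \eqref{eq:jac}, \eqref{eq:blocks} and $(Q^2)_{11}=Q_{11}^2+\gamma^2F_{12}F_{21}$.
\begin{center}
\begin{tabular}{lllll}
\hline
method&$J$&$V$&$J$ is symmetric on $V$ iff&the same for polyhedral $g$\\
\hline
\panoc{}&$\Jnat$&$\R^n$&$PF=FP$&$F_{12}=0$\\
\lite{}&$\Jnor$&$Q\cT$&$(Q^2)_{11}P_1Q_{11}$ is symmetric&$F_{12}F_{21}$ commutes with $F_{11}$\\
\zerofpr{}&$\Jnat$&$\cT$&$GF_{11}=F_{11}G$&always\\
\hline
\end{tabular}
\end{center}
A run of \panoc{} or \zerofpr{} is \emph{convergent} if $x^k\to x^\star$, and its error is $\norm{x^k-x^\star}$.
A run of \lite{} is convergent if $x^k\to\bar x^\star$, and its error is $\norm{\hat x^k-x^\star}$.

\begin{theorem}[Criterion for superlinear convergence]\label{thm:criterion}
Let \eqref{eq:P} be locally quadratic.
There is $\bar\gamma>0$ such that, for all $\gamma<\bar\gamma$ and $\sigma\le\bar\sigma/2$, and for each of the three methods with BFGS directions, the following are equivalent:
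\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item every convergent run, from any $x^0$ and $H_0\succ0$, is superlinear;
\item $\ip{u,Jv}=\ip{Ju,v}$ for all $u,v\in V$.
\end{enumerate}
If \textup{(ii)} fails, there are convergent runs with arbitrarily small initial error whose error is bounded below by a positive geometric sequence.
These runs never backtrack, never skip an update, and keep $H_k$ and $H_k^{-1}$ bounded.
\end{theorem}
\begin{proof}
\emph{Sufficiency.}
Assume (ii); this part holds for all $\gamma<1/L_f$.
For \zerofpr{}, apply Theorem~\ref{thm:zerofpr}.
For the other two methods, extend $J|_V$ by the identity on $V^\perp$ to a matrix $S\succ0$.
In \panoc{}, $w^k\coloneqq x^k-x^\star$ converges Q-linearly in some norm by Lemma~\ref{lem:basic}(i).
In \lite{}, $\hat x^k-x^\star\in\cT$ for large $k$.
By \eqref{eq:quadratic}, the linesearch test and invertibility of $\Jnat$, this vector converges Q-linearly in $\norm\cdot_K$.
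So $w^k\coloneqq\bar x^k-\bar x^\star=Q(\hat x^k-x^\star)$ lies in $V$ and converges Q-linearly in some norm.

In both cases, eventually $s_k=w^{k+1}-w^k$, $y_k=Ss_k$ and $d^k=-H_kSw^k$.
Lemma~\ref{lem:sym} gives $w^k+d^k=o(\norm{w^k})$.
The unit step is then accepted by Lemma~\ref{lem:basic}(ii), where for \lite{} we use $\psi_\gamma(x^k)\ge\fbe(\hat x^k)$.
This proves (i).

\emph{Necessity.}
Assume that (ii) fails.
Since $J|_V$ is diagonalizable and not symmetric, it has two nonorthogonal eigenvectors with distinct eigenvalues.
They span a $J$-invariant plane $\cE\subseteq V$ on which $\ip{u,Jv}$ is not symmetric.
We show that for small $\gamma$ the method, restricted to $\cE$, is covered by Lemma~\ref{lem:plane}.

Let $M\coloneqq I$ for \panoc{} and $M\coloneqq I-\gamma J$ otherwise.
Let $Z$ be the Hessian, given by \eqref{eq:quadratic}, of the merit function of the method.
Parametrize $V$ by the linear bijection
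\[
D\coloneqq K^{-1/2}\oplus\sqrt\gamma I\ \ (\text{\panoc}),\qquad
D\coloneqq K^{-1/2}\ \ (\text{\zerofpr}),\qquad
D\coloneqq QK^{-1/2}\ \ (\text{\lite}),
\]
the last two being defined on $\cT$.
As $\gamma\to0$,
\begin{equation}\label{eq:limits}
D^\top JD\to I,\qquad D^\top ZD\to I,\qquad D^{-1}MD\to I .
\end{equation}
For \panoc{} this follows from \eqref{eq:blocks}, $P_1\to I$ and $DQD^{-1}=I+O(\sqrt\gamma)$.
For the other two it follows from $P_1\to I$, $Q\to I$, and the identities $\Jnat v=P_1Kv$ and $\Jnor Qv=QP_1Kv$ for $v\in\cT$.

For small $\gamma$, the symmetric part of $\ip{u,Jv}$ is thus an inner product on $V$.
Let the columns of $X\in\R^{n\times2}$ be an orthonormal basis of $\cE$ for it.
Then
\[
X^\top JX=I+\eps\Omega,\qquad MX=X\tilde M,\qquad\Omega\coloneqq\bigl(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\bigr),
\]
for some $\eps\ne0$ and $\tilde M\in\R^{2\times2}$.
Write $X=DY$.
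By \eqref{eq:limits}, $Y^\top Y\to I$, and therefore $\eps\to0$, $\tilde M\to I$ and $X^\top ZX\to I$, uniformly over the choice of $\cE$.
For small $\gamma$, Lemma~\ref{lem:plane} applies to $\eps$ and $\tilde M$, and provides sequences $w^k$, $z^k$, $\tilde H_k$ with $w^0\ne0$ as small as we like.
We use its first choice of $s_k$ for \zerofpr{}, and its second otherwise.

Let $z^{-1}\coloneqq\tilde M^{-1}w^0$.
Let $x^\infty\coloneqq\bar x^\star$ for \lite{} and $x^\infty\coloneqq x^\star$ otherwise, and let $\Pi$ be the orthogonal projector onto $\cE^\perp$.
We claim that
\[
x^k=x^\infty+Xz^{k-1},\qquad H_k=X\tilde H_kX^\top+\Pi
\]
is a run of the method.
For small $w^0$, all points involved lie where \eqref{eq:affine} and \eqref{eq:quadratic} hold.
Given this $x^k$, the direction is computed at the point $x^\infty+MXz^{k-1}=x^\infty+Xw^k$, whose residual $JXw^k$ lies in $\cE$.
So $d^k=-X\tilde H_k(I+\eps\Omega)w^k$, and the unit step leads to $x^\infty+Xz^k$.

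This step multiplies the gap between the merit function and $\varphi_\star$ by $O(\eps^2)$, which is at most $\frac12$ for small $\gamma$.
By \eqref{eq:sandwich} and $\sigma\le\bar\sigma/2$, the linesearch asks for a decrease of at most half the gap, so the step is accepted.
The secant pair is $(X\tilde s,JX\tilde s)$, where $\tilde s$ is the step in Lemma~\ref{lem:plane}.
It has positive curvature $\norm{\tilde s}^2$ and both vectors lie in $\cE$, so \eqref{eq:bfgs} returns $X\tilde H_{k+1}X^\top+\Pi$.
This proves the claim.
Since $\frac12|\eps|\le\norm{w^{k+1}}/\norm{w^k}\le\frac12$ for small $\gamma$, the run has all the stated properties.
\end{proof}

\begin{remark}[An example]
Let $f(x)=\frac12\ip{x,Fx}+x_3$ with
$F=\Bigl(\begin{smallmatrix}2&0&1\\0&3&1\\1&1&1\end{smallmatrix}\Bigr)\succ0$,
and let $g$ be the indicator of $x_3\ge0$.
Every run of \zerofpr{} is superlinear, whereas for small $\gamma$ both \panoc{} and \lite{} have runs that are only linear.
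After adding $\frac12(x_1+x_2)^2$ to $g$, so does \zerofpr{}.
Appending a decoupled variable with large curvature raises $L_f$ without affecting these runs.
Failure therefore occurs for any prescribed value of $\gamma L_f\in(0,1)$.
\end{remark}

\section{Algorithm}

\subsection{Overview}

By \eqref{eq:jac}, the asymmetry of $\Jnat=AQ$ comes from the factor $Q$, the Jacobian of the forward step.
It disappears when $\Rnat(x)$ is regarded as a function of the forward point $x-\gamma\nabla f(x)$.
For convex $g$, Themelis, Hermans and Patrinos \cite[Lems.~4 and 6]{dce} showed that this function is the gradient of their DC envelope.
Evaluating it at a \emph{prescribed} point requires inverting the forward step, which the oracle does not allow.

Now \lite{} takes its steps from the forward points $\bar x^k$, and at these points the gradient is already known: it is $\Rnat(\hat x^k)$.
Lemma~\ref{lem:sym} shows that pairs collected at such points suffice, although the method does not choose them freely.
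This leads to Algorithm~\ref{alg:mixed}.

\begin{algorithm}[H]
\caption{\lite{} with mixed secant pairs}\label{alg:mixed}
\begin{algorithmic}[1]
\Require $\hat x^0\in\R^n$, $H_0\succ0$, $\gamma\in(0,1/L_f)$, $\sigma\in(0,\bar\sigma)$, $\beta\in(0,1)$, $i_{\max}\in\N$
\For{$k=0,1,\dots$}
\State $\bar x^k=\hat x^k-\gamma\nabla f(\hat x^k)$ and $r^k=\gamma^{-1}(\hat x^k-\prox_{\gamma g}(\bar x^k))$;
\State if $k\ge1$, obtain $H_k$ by the BFGS update with $s_{k-1}=\bar x^k-\bar x^{k-1}$ and $y_{k-1}=r^k-r^{k-1}$;
\State $\hat x^{k+1}=\prox_{\gamma g}(\bar x^k-\tau_kH_kr^k)$, with the largest $\tau_k\in\{1,\beta,\dots,\beta^{i_{\max}},0\}$ for which
\begin{equation}\label{eq:ls-mixed}
\varphi(\hat x^{k+1})\le\fbe(\hat x^k)-\sigma\norm{r^k}^2 .
\end{equation}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}[One gradient per iteration]
The normal residual is never evaluated, and by \eqref{eq:fbe} the value $\fbe(\hat x^k)$ needs no further gradient.
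As in \cite{lite}, trial points are tested with $\psi_\gamma$ alone.
Each iteration thus costs one gradient, however often it backtracks.
Unlike \cite{lite}, we need $\gamma<1/L_f$, so that $Q\succ0$.
\end{remark}

\subsection{Convergence analysis}

\begin{theorem}[Global and superlinear convergence]\label{thm:superlinear}
Under Assumption~\ref{ass:basic}, Algorithm~\ref{alg:mixed} is well defined and the following hold.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $\sum_k\norm{r^k}^2<\infty$, and every cluster point of $(\hat x^k)_{k\in\N}$ is stationary for $\varphi$.
\item If $\hat x^k\to x^\star$ and Assumption~\ref{ass:local}\textup{(i)--(ii)} holds at $x^\star$, then $H_k$ is bounded, $\tau_k=1$ for large $k$, and the convergence is superlinear.
\item If $f$ and $g$ are convex and Assumption~\ref{ass:local}\textup{(i)--(ii)} holds at $x^\star$, then $\hat x^k\to x^\star$ superlinearly for every $\hat x^0$ and $H_0\succ0$.
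\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:sandwich}, $\tau_k=0$ passes the test \eqref{eq:ls-mixed}, and the points $\hat x^k$ satisfy \eqref{eq:ls}.
Since $\fbe\ge\inf\varphi$, telescoping gives $\sum_k\norm{r^k}^2<\infty$.
By outer semicontinuity of the proximal map, cluster points are fixed points of the set-valued proximal-gradient map, and hence stationary, as in \cite[Thm.~III.3]{panoc}.

For (ii), let $w^k\coloneqq\bar x^k-\bar x^\star=Q(\hat x^k-x^\star)+o(\norm{\hat x^k-x^\star})$.
By Lemma~\ref{lem:basic}(i), $w^k\to0$ Q-linearly in $\norm\cdot_A$.
With $\Delta\coloneqq\hat x^{k+1}-\hat x^k$, the vectors $s_k$ and $y_k$ differ from $Q\Delta$ and $AQ\Delta$ by $O(\norm{w^k}^\vartheta)\norm\Delta$.
Hence
\begin{equation}\label{eq:mixed-pair}
y_k=As_k+O(\norm{w^k}^\vartheta)\norm{s_k},\qquad\text{and likewise}\qquad r^k=Aw^k+O(\norm{w^k}^{1+\vartheta}).
\end{equation}
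By Lemma~\ref{lem:sym} with $S=A$, $H_k$ is bounded and $w^k-H_kr^k=o(\norm{w^k})$.
By \eqref{eq:psi-exp} and Lemma~\ref{lem:basic}(ii), the unit step is eventually accepted.
Then $\norm{\hat x^{k+1}-x^\star}=O(\norm{w^k-H_kr^k})=o(\norm{\hat x^k-x^\star})$.

In (iii), convergence follows as at the end of the proof of Theorem~\ref{thm:zerofpr}, and (ii) applies.
\end{proof}

We now bound the number of iterations before superlinear convergence sets in.
Let
\[
m\coloneqq\dim\cT,\qquad\kappa\coloneqq\bigl(2\bar\sigma\lambda_{\min}(A)\bigr)^{-1}.
\]
If $f$ is $\mu$-strongly convex, $g$ is convex and $\gamma=1/(2L_f)$, then $A\succeq\gamma^{-1}(Q^{-1}-I)\succeq\mu I$ and $\kappa\le4L_f/\mu$.
For $\ell_1$-regularization, $m$ is the number of nonzero entries of $x^\star$.
The potential $\Psi$ in the next proof is that of \cite{rn}.
What changes is the estimate of the progress made in one iteration, because $s_k$ is not the quasi-Newton step.

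\begin{theorem}[Explicit superlinear rate]\label{thm:rate}
Suppose that Assumptions~\ref{ass:basic} and \ref{ass:local} hold, and run Algorithm~\ref{alg:mixed} with $H_0=2\bar\sigma I$ and $\sigma<\bar\sigma/4$.
If $\hat x^0$ is close enough to $x^\star$, then no iteration backtracks and
\[
\norm{\bar x^k-\bar x^\star}_A\le\Bigl(\frac{110\,(m+1)\ln(e\kappa)}{k}\Bigr)^{k/2}\norm{\bar x^0-\bar x^\star}_A\qquad\text{for all }k\ge1 .
\]
\end{theorem}
\begin{proof}
Apply the change of variables \eqref{eq:scaling}, keeping the names $s_k$, $y_k$, $H_k$.
Let $w^k\coloneqq A^{1/2}(\bar x^k-\bar x^\star)$, $\delta\coloneqq\norm{w^0}$ and $\eps_k\coloneqq\norm{w^k}^\vartheta$.
The map from a trial point to the next forward point has Jacobian $QP=I-\gamma QA$ at $\bar x^\star$.
In the new variables this becomes $M\coloneqq I-N$, where $N\coloneqq\gamma A^{1/2}QA^{1/2}$.
The matrix $M$ is symmetric and similar to $QP$, so $M\succeq0$, and its range is $A^{1/2}Q\cT$.
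Since $H_0$ has become $2\bar\sigma A$ and $\gamma Q\succeq2\bar\sigma I$,
\begin{equation}\label{eq:order}
\kappa^{-1}I\preceq H_0\preceq N\preceq I .
\end{equation}
Let $\Psi(H)\coloneqq\tr H-\ln\det H$.
Constants in $O(\cdot)$ may depend on the problem, but not on $k$ or $\delta$.

\emph{Step 1: unit steps.}
We show by induction that, for small $\delta$,
\begin{equation}\label{eq:induction}
\norm{w^k}\le\bigl(1-\tfrac1{2\kappa}\bigr)^k\delta,\qquad H_k\preceq\tfrac32I,\qquad\Psi(H_k)\le\Psi(H_0)+1 .
\end{equation}
The last bound keeps $H_k$ in a fixed compact set of positive definite matrices.
Assume \eqref{eq:induction} up to index $k$.
Write $w=w^k$ and $H=H_k$, and let
\[
z\coloneqq(I-H)w,\qquad v\coloneqq Mz,\qquad s\coloneqq v-w .
\]
The trial point for $\tau=1$ has error $z+O(\eps_k)\norm w$.
From $H\preceq\frac32I$ we get $\norm w^2-\norm z^2\ge\frac13\norm{Hw}^2$, and so
\[
\norm w_{H_0}^2\le(\norm z_{H_0}+\norm{Hw})^2\le4\bigl(\norm z_{H_0}^2+\tfrac13\norm{Hw}^2\bigr)\le4\bigl(\norm z_{H_0}^2+\norm w^2-\norm z^2\bigr).
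\]
By \eqref{eq:psi-exp}, up to $o(\norm w^2)$ the left-hand side of \eqref{eq:ls-mixed} for $\tau=1$ is at most
\[
\varphi_\star+\tfrac12\norm z^2-\tfrac12\norm z_{H_0}^2\le\varphi_\star+\tfrac12\norm w^2-\tfrac18\norm w_{H_0}^2 .
\]
The right-hand side is $\varphi_\star+\frac12\norm w^2-\frac{\sigma}{2\bar\sigma}\norm w_{H_0}^2+o(\norm w^2)$.
As $\sigma<\bar\sigma/4$, the unit step is accepted for small $\delta$.

Hence $w^{k+1}=v+O(\eps_k)\norm w$.
By \eqref{eq:order}, $\norm v\le(1-\kappa^{-1})\norm w$.
This gives the first bound in \eqref{eq:induction} at $k+1$, and also $\norm s\ge\norm w/\kappa$.
Let $\hat s\coloneqq s/\norm s$ and $\Pi\coloneqq I-\hat s\hat s^\top$.
As in \eqref{eq:mixed-pair}, both $s_k$ and $y_k$ equal $s+O(\eps_k)\norm s$, so
\begin{equation}\label{eq:ideal}
H_{k+1}=H^++O(\eps_k),\qquad H^+\coloneqq\Pi H\Pi+\hat s\hat s^\top .
\end{equation}
Let $a\coloneqq\norm{\hat s}_H^2\le\frac32$ and $b\coloneqq\norm{\hat s}_{H^{-1}}^2$, and note that $ab\ge1$.
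We have $\tr H^+=\tr H-a+1$ and $\det H^+=b\det H$, so
\[
\omega_k\coloneqq\Psi(H)-\Psi(H^+)=a-1+\ln b\ge b^{-1}-1+\ln b\ge0 .
\]
Also $\lambda_{\max}(H^+)\le\max\{1,\lambda_{\max}(H)\}$.
Since $\sum_{j\le k}\eps_j=O(\delta^\vartheta)$, the other two bounds in \eqref{eq:induction} hold at $k+1$ for small $\delta$.

\emph{Step 2: progress in one iteration.}
Let $\Lambda_k\coloneqq\norm{w^k}_{H_k+N}^2$.
The definitions give $(I-H)s=-Hv-Nz$.
Since $MN\succeq MNM\succeq0$,
\begin{equation}\label{eq:identity}
(a+b-2)\norm s^2=\norm{(I-H)s}_{H^{-1}}^2=\norm v_H^2+2\ip{z,MNz}+\norm{Nz}_{H^{-1}}^2\ge\norm v_{H+N}^2 .
\end{equation}
We combine this with three estimates.
First, $-s=Nw+MHw$ and $N+M=I$.
Convexity of the square, applied in an eigenbasis of $N$, gives
\[
\norm s^2\le\norm w_N^2+\norm{Hw}_M^2\le\tfrac32\Lambda_k .
\]
Second, $|\ip{\hat s,v}|\le\sqrt b\norm v_H$, whence $\norm{\Pi v}_H\le(1+\sqrt{ab})\norm v_H\le2\sqrt{ab}\norm v_H$.
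So $\norm v_{H^+}^2\le(4a+1)b\norm v_H^2\le7b\norm v_H^2$, and since $7b\ge1$,
\[
\norm v_{H^++N}^2\le7b\norm v_{H+N}^2 .
\]
Third, $b-1-\ln b\le\max\{1,b\}(b^{-1}-1+\ln b)$.
Indeed, this reads $b-b^{-1}\le2\ln b$ for $b\le1$, and $\ln b\ge2\frac{b-1}{b+1}$ for $b\ge1$.
As $b\le e^{1+\omega_k}$,
\[
a+b-2=\omega_k+(b-1-\ln b)\le(1+e)e^{\omega_k}\omega_k .
\]
With \eqref{eq:identity} and $\frac{21}2e(1+e)\le107$, these estimates give $\norm v_{H^++N}^2\le107\,\omega_ke^{2\omega_k}\Lambda_k$.
By \eqref{eq:order} and \eqref{eq:ideal}, $\Lambda_{k+1}$ differs from $\norm v_{H^++N}^2$ by $O(\eps_k)\Lambda_k$.
Therefore
\begin{equation}\label{eq:onestep}
\Lambda_{k+1}\le107\,\omega_k'e^{2\omega_k'}\Lambda_k,\qquad\text{where }\omega_k\le\omega_k'\le\omega_k+O(\eps_k).
\end{equation}

\emph{Step 3: total decrease of the potential.}
Let $U\coloneqq\range M+\R w^0$, of dimension $\ell\le m+1$.
For $k\ge1$ we have $\hat x^k\in\mathcal M$, so \eqref{eq:manifold} gives $\dist(w^k,U)=O(\eps_k)\norm{w^k}$.
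For $k=0$ this distance is zero.
Hence $\dist(\hat s,U)=O(\eps_k)$ in every iteration.
By \eqref{eq:ideal}, the diagonal block $C_k$ of $H_k$ on $U^\perp$ changes by $O(\eps_k)$ in iteration $k$, so $C_k=C_0+O(\delta^\vartheta)$.

The determinant of $H_k$ is at most the product of the determinants of its two diagonal blocks, and $\Psi\ge\ell$ on positive definite matrices of order $\ell$.
So $\Psi(H_k)\ge\ell+\Psi(C_k)$.
By \eqref{eq:order}, the block of $H_0$ on $U$ has trace at most $\ell$, and the Schur complement of $C_0$ in $H_0$ is at least $\kappa^{-1}I$.
So $\Psi(H_0)\le\ell+\ell\ln\kappa+\Psi(C_0)$.
For small $\delta$, it follows that
\[
\sum_{j<k}\omega_j'\le\Psi(H_0)-\Psi(H_k)+O(\delta^\vartheta)\le\ell\ln\kappa+O(\delta^\vartheta)\le\bar\omega\coloneqq(m+1)\ln(e\kappa).
\]
Multiply the inequalities \eqref{eq:onestep} and apply the arithmetic-geometric mean inequality.
Since $\norm{w^k}^2\le\kappa\Lambda_k$, $\Lambda_0\le2\delta^2$ and $2\kappa\le e^{\bar\omega}$,
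\[
\norm{w^k}^2\le e^{3\bar\omega}(107\,\bar\omega/k)^k\delta^2 .
\]
For $k\ge110\,\bar\omega$ the claim follows from $107e^{3/110}\le110$.
For smaller $k$ it follows from $\norm{w^k}\le\delta$.
\end{proof}

\section{Conclusion}

With BFGS directions, \panoc{}, \zerofpr{} and \lite{} are not equivalent.
What matters is symmetry of the Jacobian on the subspace that contains the residuals.
For polyhedral $g$ this always holds in \zerofpr{}, and holds in the other two methods only under special structure.
Pairing forward points with natural residuals removes the obstruction.
It yields a superlinear method with one gradient per iteration, whose local rate depends on the condition number only through its logarithm.

The linearly convergent runs of Theorem~\ref{thm:criterion} stay near a saddle of the update dynamics and use a specially chosen $H_0$.
They rule out a general superlinear convergence theorem, but leave open what happens for almost every initialization.
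Our results also do not cover limited-memory updates, and we report no numerical experiments.

\section*{Appendix}

The proof below ends with a standard shooting argument in the manner of Wa\.zewski.

\begin{applemma}[Linearly convergent runs in the plane]\label{lem:plane}
Let $\Omega=\bigl(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\bigr)$.
There is $\eps_0\in(0,\frac14)$ with the following property.
Let $0<|\eps|\le\eps_0$, $\norm{M-I}\le\eps_0$ and $J\coloneqq I+\eps\Omega$, and consider in $\R^2$ the iteration
\[
z^k=(I-H_kJ)w^k,\qquad w^{k+1}=Mz^k .
\]
Here $H_k$ is updated by \eqref{eq:bfgs} with $y_k=Js_k$, and either $s_k=z^k-w^k$ for all $k$, or $s_k=w^{k+1}-w^k$ for all $k$.
Then for every $w^0\ne0$ there is $H_0\succ0$ such that, for all $k$,
\[
\norm{H_k-I}\le2|\eps|,\qquad|\eps|\norm{w^k}\le\norm{z^k}\le3|\eps|\norm{w^k}.
\]
\end{applemma}
\begin{proof}
Drop the index, and write $H=I+\eps E$ and $u=w/\norm w$.
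In the frame $(u,\Omega u)$,
\[
E+\Omega=\begin{pmatrix}a&b-2\\b&c\end{pmatrix}
\]
for a unique $\xi=(a,b,c)\in\R^3$, which does not change if $u$ is replaced by $-u$.
We will keep $\xi$ near $\xi_\star\coloneqq(0,2,0)$.
We have
\begin{equation}\label{eq:z}
z=-\eps(E+\Omega+\eps E\Omega)w .
\end{equation}
So the next vector $u_+$ is, up to sign, the normalization of $M(E+\Omega+\eps E\Omega)u$.
For both choices of $s$, the vector $s/\norm w$ is a smooth function of $(\xi,u,\eps,M)$ that equals $-u$ at $\eps=0$.
Hence $H_+$ is smooth and equals $I$ at $\eps=0$, and $E_+=(H_+-I)/\eps$ extends smoothly to $\eps=0$.
Thus $\xi_+=\Gamma(\xi;u,\eps,M)$, with $\Gamma$ continuous for $\norm u=1$ and $(\xi,\eps,M)$ near $(\xi_\star,0,I)$.

We compute $\Gamma$ at $\eps=0$ and $M=I$.
The secant equation $H_+Js=s$ gives $(E_++\Omega)u=0$ in the limit.
Formula \eqref{eq:bfgs} preserves $\ip{v,Hv}$ for $v\perp s$, which gives $\ip{\Omega u,E_+\Omega u}=c$ in the limit.
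So $E_++\Omega=\bigl(\begin{smallmatrix}0&-2\\0&c\end{smallmatrix}\bigr)$ in the old frame.
Up to sign, the new frame consists of the normalizations of $(a,b)$ and $(-b,a)$.
Therefore, for every $u$,
\[
\Gamma(\xi;u,0,I)=\frac{\bigl(b(bc-2a),\ b(2b+ac),\ a(2b+ac)\bigr)}{a^2+b^2}.
\]
This map fixes $\xi_\star$, and its Jacobian there is the symmetric matrix
\[
\begin{pmatrix}-1&0&1\\0&0&0\\1&0&0\end{pmatrix},\qquad\text{with eigenvalues }-\tfrac{\sqrt5+1}2,\ \tfrac{\sqrt5-1}2,\ 0 .
\]

In an orthonormal eigenbasis write $\xi-\xi_\star=(\mu,\zeta)\in\R\times\R^2$, where $\mu$ belongs to the first eigenvalue.
Let $\mathcal B\coloneqq\{\xi\mid|\mu|\le\delta,\ \norm\zeta\le\delta\}$.
Choose first $\delta\le\frac1{10}$ and then $\eps_0\le\frac1{10}$ so small that on $\mathcal B$ the map $\Gamma$ differs from this linearization by at most $\delta/4$, for all $u$ and all admissible $\eps$ and $M$.
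For $\xi\in\mathcal B$ we then have
\[
\norm{\zeta_+}<\delta,\qquad\mu=\delta\ \Rightarrow\ \mu_+<-\delta,\qquad\mu=-\delta\ \Rightarrow\ \mu_+>\delta .
\]

Fix $w^0$, take $\zeta_0=0$, and let $\mu_0$ range over $I_0\coloneqq[-\delta,\delta]$.
Suppose that $I_k$ is a compact interval on which $\xi_0,\dots,\xi_k\in\mathcal B$, and that $\mu_k$ maps $I_k$ onto $[-\delta,\delta]$.
Then $\mu_{k+1}$ is continuous on $I_k$ and takes values below $-\delta$ and above $\delta$.
So it maps some compact interval $I_{k+1}\subseteq I_k$ onto $[-\delta,\delta]$, and $\xi_{k+1}\in\mathcal B$ on $I_{k+1}$.
Any $\mu_0\in\bigcap_kI_k$ gives a run with $\xi_k\in\mathcal B$ for all $k$.

At $\xi_\star$ we have $\norm E=1$ and $\norm{(E+\Omega)u}=2$, and on $\mathcal B$ these norms change by at most $2\delta$.
The claimed bounds now follow from $H=I+\eps E$ and \eqref{eq:z}.
\end{proof}

\end{document}
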